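# Worst-Case Capacity of an Autoencoder Neural Network with a Random Hidden Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** An autoencoder with $N$ binary inputs, $\Lambda N$ binary hidden units, fixed Gaussian encoding weights and learned decoding weights stores exponentially many random patterns as the expansion ratio $\Lambda$ grows. We ask how small a set of patterns can be and still be impossible to store. We prove that the resulting worst-case capacity has three regimes. It equals one below $\Lambda_c=\frac{\pi\ln 2}{2}\sqrt N$, and it jumps to at least order $\sqrt N$ at this value. It is of order exactly $\Lambda\ln N$ for $N^{1/2+\varepsilon}\le\Lambda\le cN/\ln N$, although the same network stores $e^{\Lambda/4}$ random patterns. It is infinite for $\Lambda\ge3N$. In the middle regime, the obstruction is a short list of patterns that agree on one bit and whose hidden representations add up to exactly zero. The results hold for the full network, without a mean-field approximation, and do not depend on the learning rule.

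---

The capacity of a neural architecture can be measured on typical data or on the least favorable data. For a perceptron with $N$ inputs and patterns in general position, the two measures differ by a factor of two: every labeling of $N$ patterns can be learned, and a random labeling can be learned up to $2N$ patterns [2,3]. A random hidden layer changes the typical capacity drastically. Alemi and Abbara [1] studied an autoencoder whose encoder is random and whose decoder is learned. Using a mean-field replica calculation and simulations, they found a capacity that is exponential in the expansion ratio. Because the encoder is drawn once and never adapted, it is natural to ask how much of this capacity the resulting network can guarantee on every data set.

Earlier work addresses neighboring questions. Melkman et al. [4] bound the size of threshold autoencoders for arbitrary sets of patterns, with the encoder designed for the set. Osaulenko [5] observed error-free reconstruction in wide autoencoders with random binary weights. The closest result is due to Becchetti, Russo and Skorupinski [6]. They show that $p$ fixed inputs, whose lines make pairwise angles of at least $\theta$, have linearly independent sign representations with probability $1-\delta$ once the width is $(8\pi/\theta)\max\{p,4\ln(1/\delta)\}$. On the hypercube $\theta\approx2/\sqrt N$, so a union bound shows that every set of order $\Lambda/\sqrt N$ patterns can be stored. In the other direction, Carathéodory's theorem shows that if some set cannot be stored, then some set of at most $\Lambda N+1$ patterns cannot. These two bounds are a factor $N^{3/2}$ apart.

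In this Letter, we close this gap to a constant factor over almost the whole range between $\Lambda=\sqrt N$ and $\Lambda=N$. We also locate the sharp threshold at which the worst-case capacity becomes nontrivial.

The model is the dense autoencoder of [1], with $N$ input units and $N_h=\Lambda N$ hidden units. The encoding matrix $V=(v_{ij})$ has independent $\mathcal N(0,1)$ entries. A pattern $\xi\in\{\pm1\}^N$ has the hidden representation, or *code*, $\sigma(\xi)=\operatorname{sgn}(V\xi)$. A set of patterns is *storable* if there are decoding weights such that every pattern in the set satisfies

$$\xi_j\sum_{i=1}^{N_h}w_{ji}\,\sigma_i(\xi)>0\qquad\text{for all }j. \tag{1}$$

The *worst-case capacity* $p_*=p_*(V)$ is the largest $p$ such that every set of at most $p$ patterns is storable. We put $p_*=\infty$ if the whole hypercube is storable. The set may depend on $V$, and the decoder may depend on both $V$ and the set.

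**Theorem.** *Let $\Lambda=\Lambda(N)\ge1$ and $\Lambda_c=\frac{\pi\ln2}{2}\sqrt N$, and fix $\eta\in(0,1)$. There are absolute constants $c,C>0$ and a constant $c_\eta>0$ such that the following hold with probability tending to one as $N\to\infty$.*

*(a) If $\Lambda\le(1-\eta)\Lambda_c$, then $p_*=1$.*

*(b) If $\Lambda\ge(1+\eta)\Lambda_c$, then $p_*\ge c_\eta\,\Lambda\ln(2\Lambda/\sqrt N)$.*

*(c) If $\Lambda\le cN/\ln N$, then there is a list $\xi^1,\dots,\xi^p$, possibly with repetitions, such that $2\le p\le C\Lambda\ln N$ and*

$$\xi^1_1=\dots=\xi^p_1=+1,\qquad\sum_{\mu=1}^p\sigma(\xi^\mu)=0. \tag{2}$$

*In particular, $p_*<C\Lambda\ln N$.*

*(d) If $\Lambda\ge3N$, then $p_*=\infty$.*

Parts (b) and (c) are the main results. For every fixed $\varepsilon>0$ they give

$$p_*=\Theta(\Lambda\ln N)\qquad\text{for}\quad N^{1/2+\varepsilon}\le\Lambda\le cN/\ln N. \tag{3}$$

In this range, any set of $e^{\Lambda/4}$ patterns chosen independently of $V$ is storable with high probability (Section V). For example, with $N_h=N^{7/4}$ the network stores $\exp(N^{3/4}/4)$ random patterns, while its smallest unstorable set has size of order $N^{3/4}\ln N$.

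Part (a) says that some edge of the hypercube is cut by none of the hidden hyperplanes. Edge slicing by random hyperplanes is studied in [7], and our proof of (a) is a second moment calculation like that for symmetric perceptrons [8]. We claim no novelty for (a), or for the elementary part (d). What (b) adds at $\Lambda_c$ is a discontinuity. When the obstructions of size two disappear, all obstructions of size below $c_\eta\sqrt N$ disappear with them.

Eq. (2) is a summability obstruction in the sense of threshold logic [9]: adding up Eq. (1) over the list, with $j=1$, gives $0>0$. A bias in the output neuron does not help once the negated patterns are also included. The size in Eq. (3) has a simple heuristic explanation. A list of $p$ patterns offers $pN$ bits of choice, and balancing one hidden unit exactly costs of order $\ln N$ bits.

The proof of (c) makes this accounting rigorous. We keep two large families of lists and reveal the hidden units one at a time, as in Talagrand's treatment of the binary perceptron [10]. In each family, the number of patterns that activate the new unit has an almost band-limited distribution. Such a distribution cannot be tiny on half of its natural range. The two families therefore contain large subfamilies whose contributions cancel exactly.

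The proof of (b) uses a property specific to autoencoding. Since the target of output $j$ is input $j$, every positive combination of the constraints is a monotone function of the weight $v_{ij}$. It can therefore vanish on only one interval of values of that weight. We bound the length of this interval and count the candidate obstructions scale by scale.

In summary, the exponential capacity of [1] is a property of patterns chosen independently of the encoder. The capacity that holds for all data is one, then nearly linear in $\Lambda$, then infinite. Three questions remain open:

- For $\Lambda_c<\Lambda\le N^{1/2+o(1)}$, our two bounds differ by up to a factor $\ln N$.
- For $cN/\ln N<\Lambda<3N$, we prove only the lower bound.
- The list in Eq. (2) is shown to exist, but we do not know whether it can be found efficiently.

---

# Supplementary Materials

Throughout, $N$ is large, and $c,C$ are positive absolute constants whose values may change. We use the Chernoff, Hoeffding and Paley–Zygmund inequalities, and Gaussian concentration for Lipschitz functions [11]. Almost surely no hidden field vanishes, so $\sigma(-\xi)=-\sigma(\xi)$.

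## I. Reducing storage to the absence of circuits

Fix an output $j$ and put $n=N-1$. Write row $i$ of $V$ as $(g_i,u_i)$, where $g_i=v_{ij}$ and $u_i\in\mathbb R^n$. Let $x\in\{\pm1\}^n$ be the vector $\xi_j\xi$ with coordinate $j$ deleted. Then

$$\xi_j\sigma_i(\xi)=\operatorname{sgn}(g_i+u_i\cdot x).$$

For $S\subset\{\pm1\}^n$ and coefficients $\lambda=(\lambda_x)_{x\in S}$, define

$$f_\lambda(g,u)=\sum_{x\in S}\lambda_x\operatorname{sgn}(g+u\cdot x).$$

By Gordan's theorem of the alternative, the constraints of output $j$ on $S$ are infeasible exactly when some nonzero $\lambda\ge0$ satisfies $f_\lambda(g_i,u_i)=0$ for all $i$. Call an inclusion-minimal such $S$ a *circuit*. If no output has a circuit of size at most $p$, then $p_*\ge p$.

On a circuit, all coefficients are positive. The linear equations also determine $\lambda$ up to scale, since otherwise we could add a multiple of a second solution and reduce the support. Hence some set $I$ of $|S|-1$ rows already determines $\lambda$ up to scale. We condition on those rows, as is standard for singularity of random matrices [12]. This gives

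$$\mathrm P(S\text{ is a circuit})\le N_h^{|S|}\,(1-\delta(S))^{N_h-|S|},\qquad\delta(S):=\inf_{\lambda>0}\mathrm P(f_\lambda\ne0). \tag{S1}$$

The points $-u\cdot x$, $x\in S$, cut the real line into open intervals, which we call *gaps*. For $\lambda>0$, the function $g\mapsto f_\lambda(g,u)$ increases strictly across each of these points, so it vanishes on at most one gap. Let $\gamma_S(u)$ be the largest standard Gaussian measure of a gap. Using only the randomness of the $g_i$, we get

$$\mathrm P(S\text{ is a circuit}\mid u_1,\dots,u_{N_h})\le\sum_{|I|=|S|-1}\ \prod_{i\notin I}\gamma_S(u_i). \tag{S2}$$

Note that $\gamma_S\le\gamma_{S'}$ whenever $S'\subset S$.

Let $\rho(x,y)$ be the smaller of the Hamming distances from $x$ to $y$ and from $x$ to $-y$. A set is *$d$-separated* if its distinct points satisfy $\rho\ge d$. The covariance matrix of $(u\cdot x,u\cdot y)$ has eigenvalues $2\rho$ and $2n-2\rho\ge n$. So, for $\rho(x,y)\ge d>0$, the joint density $\varphi_{xy}$ satisfies

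$$\varphi_{xy}(s,t)\le\varphi_{xy}(0,0)\le\frac{C}{\sqrt{dn}},\qquad 1-\frac{\varphi_{xy}(s,t)}{\varphi_{xy}(0,0)}\le\frac{s^2+t^2}{4d}. \tag{S3}$$

Finally, for $1\le d\le n$, a $\rho$-ball of radius $d$ contains at most $2e^{h(d)}$ points, where $h(d)=d\ln(en/d)\le C\sqrt{dn}$.

## II. Computing the probability that a hidden unit breaks a relation

### A. General bound

**Lemma 1.** *If $S$ contains a $d$-separated set of $k$ points, then $\delta(S)\ge c\min(k,\sqrt d)/\sqrt n$.*

*Proof.* Let $Y$ count those of the $k$ points with $|u\cdot x|\le1$. Then $\mathrm EY\ge ck/\sqrt n$. By Eq. (S3), $\mathrm EY^2\le Ck/\sqrt n+Ck^2/\sqrt{dn}$. Therefore

$$\mathrm P(Y>0)\ge\frac{(\mathrm EY)^2}{\mathrm EY^2}\ge\frac{c\min(k,\sqrt d)}{\sqrt n}.$$

When $Y>0$, every gap misses either $(1,\infty)$ or $(-\infty,-1)$. So $f_\lambda\ne0$ with conditional probability at least $\mathrm P(g>1)$. ∎

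### B. Sharp constant

A random hidden unit cuts a given edge with probability $(1+o(1))\,2/(\pi\sqrt n)$. The next lemma shows that no other local configuration is cheaper.

**Lemma 2.** *For $\eta,\varepsilon\in(0,1)$ there is $c_0>0$ with the following property. For large $n$, if $S$ contains an $\varepsilon n$-separated set of $k$ points, then*

$$\delta(S)\ge(1-\eta)\frac{2}{\pi\sqrt n}\min(k,c_0\sqrt n).$$

*Proof.* Fix $\lambda>0$ with $\sum_x\lambda_x=1$, a constant $T\ge3$, and a point $a\in S$. Write $u=u^\perp+ta/n$, where $t=u\cdot a\sim\mathcal N(0,n)$ is independent of $u^\perp$. Condition on $u^\perp$.

Each $b_x(t)=-u\cdot x$ is a 1-Lipschitz function of $t$, and $b_a(t)=-t$. Define the lower and upper weighted medians

$$m_-(t)=\min\Big\{y:\sum_{b_x(t)\le y}\lambda_x\ge\tfrac12\Big\},\qquad m_+(t)=\max\Big\{y:\sum_{b_x(t)\ge y}\lambda_x\ge\tfrac12\Big\}.$$

Both are 1-Lipschitz, and $m_-\le m_+$. No $b_x$ lies strictly between them, and $f_\lambda\ne0$ whenever $g\notin[m_-,m_+]$. In particular, the closed sets $\{t:-t\le m_-(t)\}$ and $\{t:-t\ge m_+(t)\}$ cover $[-T,T]$. By connectedness, one of two cases occurs.

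*Case 1: the two sets share a point $t_0\in[-T,T]$.* Then $m_-(t_0)=m_+(t_0)=-t_0$, so $f_\lambda\ne0$ whenever $|t-t_0|<|g+t_0|$. These values of $t$ occupy length at least $2\min(|g+t_0|,T)$ in $[-2T,2T]$. The mean of this length over $g$ is at least $2\,\mathrm E\min(|g|,T)$.

*Case 2: one of the sets contains $[-T,T]$.* By symmetry, suppose it is the first. Then $f_\lambda\ne0$ for $-T\le t<-|g|$. The mean length of this interval is at least $T-1\ge2\,\mathrm E|g|$.

Let $\mathcal E_a$ be the event that $|u\cdot a|\le2T$ and $f_\lambda\ne0$. Since $\mathrm E|g|=\sqrt{2/\pi}$, a large enough $T=T(\eta)$ gives

$$\mathrm P(\mathcal E_a)\ge(1-o(1))\frac{2\,\mathrm E\min(|g|,T)}{\sqrt{2\pi n}}\ge\Big(1-\frac\eta2\Big)\frac{2}{\pi\sqrt n}.$$

For $\rho(a,a')\ge\varepsilon n$, Eq. (S3) gives $\mathrm P(\mathcal E_a\cap\mathcal E_{a'})\le CT^2/(n\sqrt\varepsilon)$. Apply Bonferroni's inequality to $\min(k,\lceil c_0\sqrt n\rceil)$ of the separated points, and take $c_0$ small. ∎

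### C. Small gaps

**Lemma 3.** *There is an absolute constant $\beta_0$ with the following property. Let $\beta_0\le\beta\le4\sqrt n$ and $\theta=\sqrt{d/n}\ge\beta^{-1/100}$. If $S'$ is a $d$-separated set of $k=\lceil\sqrt{\beta n}\rceil$ points, then*

$$\mathrm P\big(\gamma_{S'}(u)\le\beta^{-1/11}\big)\ge c\theta.$$

*Proof.* Put $\ell=\beta^{-1/10}$, $T=\ln\beta$ and $m=k\ell/\sqrt n\ge\beta^{2/5}$. Consider the $O(T/\ell)$ intervals $I_a=[a\ell,(a+1)\ell)$, $a\in\mathbb Z$, that meet $[-T,T]$. Let $Y_a$ count the points $x\in S'$ with $-u\cdot x\in I_a$.

We have $\mathrm EY_0\ge cm$, and Eq. (S3) gives $\mathrm EY_0^2\le Cm^2/\theta$. By Paley–Zygmund, $Y_0\ge cm$ with probability at least $c\theta$.

Next, expand $\mathrm E(Y_a-Y_0)^2$ over pairs $x,y$. The diagonal terms contribute at most $Cm$. In each off-diagonal term we may subtract the constant $\varphi_{xy}(0,0)$ from the density, because $\mathbf 1_{I_a}-\mathbf 1_{I_0}$ has integral zero. Eq. (S3) then gives

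$$\mathrm E(Y_a-Y_0)^2\le Cm+\frac{Cm^2T^2}{\theta d}.$$

Here $\theta d=\theta^3n\ge\beta^{1.97}/16$. By Chebyshev's inequality and a union bound, the probability that $Y_0\ge cm$ while some $Y_a$ vanishes is at most

$$\frac{CT}{\ell}\Big(\frac1m+\frac{T^2}{\theta d}\Big)\le\beta^{-1/4}.$$

For large $\beta_0$ this is negligible compared with $\theta$. So with probability at least $c\theta$, all the intervals $I_a$ are occupied. Every gap then has Gaussian measure at most $2\ell+\mathrm P(|g|>T)\le\beta^{-1/11}$. ∎

## III. Counting circuits: the lower bound on the capacity

We prove (b). By (d), which is proved in Section V, we may assume $\Lambda<3N$. Put $\beta=\Lambda/\sqrt n$, so that $1\le\beta\le4\sqrt n$. We consider sets of size at most $p$, where $p\le\Lambda\ln(2\beta)$. All failure probabilities below are exponentially small in $n$, which allows a final union bound over the output $j$.

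### A. Multiscale description of a set

Fix $\varepsilon\in(0,1/4]$. Let $d_r=2^{-r}\varepsilon n$ for $0\le r\le r_*$, where $r_*$ is the first index with $d_{r_*}\le1$. For each $S$, fix nested subsets $S_0\subset\dots\subset S_{r_*}$ such that $S_r$ is a maximal $d_r$-separated subset of $S$. Call the sequence $k_r=|S_r|$ the *profile* of $S$. There are $e^{O(\ln^2n)}$ profiles.

To specify a set with a given profile, first list the points of $S_0$. Each point of $S_r\setminus S_{r-1}$ lies within $d_{r-1}$ of a point of $S_{r-1}$, so it has at most $2p\,e^{h(d_{r-1})}\le e^{Ch(d_r)}$ possible values. Finally, $S_{r_*}\subset S\subset S_{r_*}\cup(-S_{r_*})$, which leaves at most $2^{k_{r_*}}$ choices. This last factor and the factor $N_h^{|S|}$ in Eq. (S1) are both at most $\exp(Ck_{r_*}h(d_{r_*}))$.

Let $\Delta$ be the minimum of $N_h\delta(S)$ over the sets with this profile. By Eq. (S1), the expected number of circuits with this profile is at most

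$$\exp\big(H-(1-o(1))\Delta\big),\qquad H=nk_0\ln2+C\sum_{r\ge1}k_rh(d_r). \tag{S4}$$

Lemma 1 gives $\Delta\ge cn$. For every $r$, it also gives

$$\Delta\ge c\min\big(\beta nk_r,\ \Lambda\sqrt{d_rn}\big)\ge c\,k_r\sqrt{d_rn}\,\min(\beta,\Lambda/k_r).$$

Consequently,

$$k_rh(d_r)\le\frac{C\omega_r\,\Delta}{\min(\beta,\Lambda/k_r)},\qquad\omega_r=\sqrt{d_r/n}\,\ln(en/d_r). \tag{S5}$$

To exclude a class of profiles, it suffices to show that $H/\Delta$ is bounded by a constant smaller than one on that class.

### B. Sets of size at most $c_\eta\Lambda$

Let $p\le c_\eta\Lambda$ with $c_\eta\le\ln 2$. The denominator in Eq. (S5) is then at least one. Since $\sum_r\omega_r\to0$ as $\varepsilon\to0$, we can choose $\varepsilon=\varepsilon(\eta)$ so that the second term of $H$ is at most $\eta\Delta/20$.

Lemma 2, applied with $\eta/10$, gives

$$\Delta\ge\Big(1-\frac\eta{10}\Big)\frac{2\Lambda\sqrt n}{\pi}\min(k_0,c_0\sqrt n).$$

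If $k_0\le c_0\sqrt n$, the hypothesis $\Lambda\ge(1+\eta)\Lambda_c$ yields $\Delta\ge(1+\eta/2)\,nk_0\ln2$. Otherwise $\Delta\ge c_0\Lambda n/2\ge2nk_0$, provided that $c_\eta\le c_0/4$.

In both cases $nk_0\ln2\le(1-\eta/3)\Delta$, so $H\le(1-\eta/4)\Delta$. Hence $p_*\ge\lfloor c_\eta\Lambda\rfloor$ with high probability. This proves (b) when $\beta$ is at most any given absolute constant.

### C. The logarithmic factor

Now suppose that $\beta$ exceeds a large absolute constant. Take

$$\varepsilon=\tfrac14,\qquad p=\lfloor c_1\Lambda\ln\beta\rfloor,\qquad k=\lceil\sqrt{\beta n}\rceil,\qquad D=n\beta^{-1/50},$$

where $c_1\le1$ is a small absolute constant. We distinguish two kinds of sets.

*Sets with $k_r<k$ at every scale $d_r\ge D$.* At these scales, which include $r=0$, the denominator in Eq. (S5) is at least $\sqrt\beta$. At the other scales it is at least $1/\ln\beta$, and the corresponding $\omega_r$ sum to at most $C\beta^{-1/100}\ln\beta$. Since $nk_0\ln2\le Ck_0h(d_0)$, we obtain

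$$H\le C\big(\beta^{-1/2}+\beta^{-1/100}\ln^2\beta\big)\Delta\le\Delta/2.$$

With high probability, none of these sets is a circuit.

*Sets with $k_r\ge k$ at some scale $d_r\ge D$.* Here we condition on the vectors $u_i$ and use Eq. (S2). Write $\theta_r=\sqrt{d_r/n}$. Let $\mathcal U$ be the following event: for every scale $d_r\ge D$ and every $d_r$-separated set $S'$ of $k$ points, at least $c_2\theta_rN_h$ rows satisfy $\gamma_{S'}(u_i)\le\beta^{-1/11}$.

For a suitable absolute $c_2>0$, Lemma 3 and Chernoff's bound show that a given $S'$ violates this condition with probability at most $e^{-c\theta_rN_h}$. There are at most $2^{nk}$ choices of $S'$, and

$$nk\le2\beta^{1/2}n^{3/2}\le2\beta^{-0.49}\,\theta_rN_h. \tag{S6}$$

Therefore $\mathrm P(\mathcal U)\ge1-e^{-n}$.

Given $S$, let $r$ be the first index with $k_r\ge k$. If $r\ge1$, then $S$ is covered by fewer than $k$ balls of radius $2d_r$. The number of such sets is at most $\exp(nk+Cpn\theta_r)$. The same bound holds trivially for $r=0$, since $\theta_0=1/2$.

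Each such $S$ contains a $d_r$-separated set $S'$ of $k$ points, and $\gamma_S\le\gamma_{S'}$. On $\mathcal U$, Eq. (S2) therefore bounds the conditional expected number of these circuits by

$$\exp\Big(nk+Cpn\theta_r+p\ln N_h-\frac{\ln\beta}{11}\,(c_2\theta_rN_h-p)\Big).$$

We have $\ln(N_h\beta)\le n\theta_r$ and $pn\theta_r\le c_1\theta_rN_h\ln\beta$. Together with Eq. (S6), this shows that for small $c_1$ the exponent is at most $-c\,\theta_rN_h\ln\beta\le-n$. Summing over $r$ completes the proof of (b). ∎

## IV. Constructing a list whose codes cancel: the upper bound

We prove (c). For $\Lambda<\sqrt N$, the proof of (a) in Section V produces a list of two patterns satisfying Eq. (2). So we assume $\Lambda\ge\sqrt N$.

### A. Lists of patterns

Let $n_1$ be the power of two in $(N/4,N/2]$, and put $n_2=N-1-n_1$. Let $\sqrt N\le q\le N/4$. Fix orthogonal vectors $y^1,\dots,y^q\in\{\pm1\}^{n_1}$, for instance rows of a Hadamard matrix. A matrix $X\in\{\pm1\}^{q\times n_2}$ with rows $x^\mu$ defines the list

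$$\xi^\mu=(1,y^\mu,x^\mu),\qquad\mu=1,\dots,q.$$

Let $\mathcal G$ be the set of such matrices with operator norm at most $C_0\sqrt N$. For a large absolute constant $C_0$, it contains at least half of all the matrices [11, Section 4.4]. The *density* of a family $A\subset\mathcal G$ is $|A|/2^{qn_2}$.

For a standard Gaussian row $v=(g,u',u)$, let $B_v(X)$ be the number of $\mu$ with $v\cdot\xi^\mu>0$. Thus

$$B_v(X)=\sum_{\mu=1}^q\mathbf 1\{a_\mu+\zeta_\mu>0\},\qquad a_\mu=\frac{g+u\cdot x^\mu}{\sqrt{n_1}},\qquad\zeta_\mu=\frac{u'\cdot y^\mu}{\sqrt{n_1}}.$$

The $\zeta_\mu$ are independent standard Gaussians, and they are independent of $(g,u)$. Each $a_\mu$ has variance in $[1,3]$. For $X\in\mathcal G$, the linear map $(g,u)\mapsto(a_\mu)_\mu$ has norm at most $C$.

### B. Effect of one hidden unit

**Lemma 4.** *There are absolute constants $C_1,K$ with the following property. Put $L=C_1\sqrt{q\ln N}$ and $J=\{s\in\mathbb Z:|s-q/2|\le L\}$. Let $A\subset\mathcal G$ be a fixed family of density at least $e^{-qn_2/40}$, and define*

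$$F(s)=\frac{|\{X\in A:B_v(X)=s\}|}{|A|}.$$

*Then, with probability at least $1-N^{-3}$ over $v$, more than half of the $s\in J$ satisfy $F(s)\ge N^{-K}$.*

*Proof. Step 1: $F$ puts mass at least $1/2$ on $J$.* Fix $X\in\mathcal G$. Given $(g,u)$, the count $B_v(X)$ is a sum of independent indicators with total mean $\sum_\mu\Phi(a_\mu)$, where $\Phi$ is the normal distribution function. This conditional mean is a $C\sqrt q$-Lipschitz function of $(g,u)$ with expectation $q/2$.

Hoeffding's inequality and Gaussian concentration give $\mathrm P(B_v(X)\notin J)\le N^{-4}$ for a large absolute $C_1$. Averaging over $A$ and using Markov's inequality, we get

$$\sum_{s\in J}F(s)\ge\tfrac12 \tag{S7}$$

except with probability $2N^{-4}$.

*Step 2: $F$ is almost band-limited.* Let $\hat F(\omega)=\sum_sF(s)e^{\mathrm i\omega s}$ for $|\omega|\le\pi$. If $X,X'$ are independent and uniform in $A$, then

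$$\mathrm E|\hat F(\omega)|^2=\mathrm E\,e^{\mathrm i\omega(B_v(X)-B_v(X'))}.$$

Condition on $X,X',g,u$. The difference $B_v(X)-B_v(X')$ is then a sum of independent terms. Term $\mu$ equals $\operatorname{sgn}(a_\mu-a'_\mu)$ with probability $b_\mu=|\Phi(a_\mu)-\Phi(a'_\mu)|$, and equals zero otherwise. So the conditional characteristic function has modulus at most

$$\exp\big(-(1-\cos\omega)\Psi\big),\qquad\Psi=\sum_\mu b_\mu(1-b_\mu).$$

We show that $\Psi\ge cq$ with overwhelming probability. Call $\mu$ *good* if $|x^\mu\cdot x'^\mu|\le n_2/2$. If $X'$ were uniform among all matrices, fewer than $q/2$ indices would be good with probability at most

$$2^q\big(2e^{-n_2/8}\big)^{q/2}\le e^{-qn_2/20}.$$

For $X'$ uniform in $A$, this probability is therefore at most $e^{-qn_2/40}$.

For a good index, the correlation of $a_\mu$ and $a'_\mu$ is at most $2/3$ in absolute value, so $\mathrm E_{g,u}\,b_\mu(1-b_\mu)\ge c$. Moreover, $\Psi$ is a $C\sqrt q$-Lipschitz function of $(g,u)$. If at least half of the indices are good, Gaussian concentration gives $\Psi\ge cq$ except with probability $e^{-cq}$. It follows that, for an absolute constant $c_3>0$,

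$$\mathrm E|\hat F(\omega)|^2\le3e^{-c_3q\omega^2}\qquad(|\omega|\le\pi).$$

Put $\Omega=\sqrt{2(K+4)\ln N/(c_3q)}$, which is smaller than $\pi$ for large $N$. For $\Omega\le|\omega|\le\pi$ we have $\mathrm E|\hat F(\omega)|\le2N^{-K-4}$. Define the real function

$$G(s)=\frac1{2\pi}\int_{-\Omega}^{\Omega}\hat F(\omega)e^{-\mathrm i\omega s}\,d\omega,\qquad s\in\mathbb R.$$

Its derivatives satisfy $|G^{(m)}|\le\Omega^m$. By Fourier inversion and Markov's inequality,

$$|F(s)-G(s)|\le N^{-K}\qquad\text{for all }s\in\mathbb Z \tag{S8}$$

except with probability $2N^{-4}$.

*Step 3: interpolation.* This step is a Remez-type argument. Assume Eqs. (S7) and (S8), and suppose that $F<N^{-K}$ on at least half of $J$. Put

$$m=\lceil4e\Omega L\rceil=\big(C_2\sqrt{K+4}+o(1)\big)\ln N,$$

where $C_2$ is absolute. There are at least $L-1/2$ points of $J$ with $F<N^{-K}$, and $m=o(L)$. So we can choose $m$ of them, $s_1<\dots<s_m$, with consecutive spacings at least $L/(2m)$. At these nodes, $|G(s_i)|\le2N^{-K}$.

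For $s\in J$, the Lagrange basis polynomials $\ell_i$ of these nodes satisfy

$$\sum_{i=1}^m|\ell_i(s)|\le\sum_{i=1}^m\frac{(4m)^{m-1}}{(i-1)!\,(m-i)!}=\frac{(8m)^{m-1}}{(m-1)!}\le(8e)^m.$$

The interpolation remainder for $G$ is at most $(2L\Omega)^m/m!\le2^{-m}$. Hence, for every $s\in J$,

$$F(s)\le N^{-K}+2(8e)^mN^{-K}+2^{-m}.$$

Since $m/\ln N$ grows only like $\sqrt K$, a large absolute $K$ makes the right side at most $1/N$. But $|J|=o(N)$, so this contradicts Eq. (S7). ∎

### C. Revealing the hidden units

Let $q=\lceil C\Lambda\ln N\rceil$, with $C\ge1$ large enough that

$$\tfrac12N^{-KN_h}\ge e^{-qn_2/40}. \tag{S9}$$

The hypothesis $\sqrt N\le\Lambda\le cN/\ln N$ ensures that $\sqrt N\le q\le N/4$.

Start with $A_0=A_0'=\mathcal G$. Suppose that $A_{i-1}$ and $A'_{i-1}$ are determined by the first $i-1$ rows of $V$, and that both have density at least $\frac12N^{-K(i-1)}$. By Eq. (S9), Lemma 4 applies to both families and the fresh row $v_i$.

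The map $s\mapsto q-s$ is a bijection of $J$, and two subsets that each contain more than half of $J$ must intersect. So, with conditional probability at least $1-2N^{-3}$, there is an $s\in J$ such that

$$A_i=\{X\in A_{i-1}:B_{v_i}(X)=s\},\qquad A_i'=\{X'\in A'_{i-1}:B_{v_i}(X')=q-s\}$$

each retain at least a fraction $N^{-K}$ of the preceding family. We take the smallest such $s$ and continue.

All $N_h\le N^2$ steps succeed with probability at least $1-2/N$. Choose any $X\in A_{N_h}$ and $X'\in A'_{N_h}$. Every hidden unit is active on exactly $q$ of the resulting $2q$ patterns, so their codes sum to zero. All of these patterns have first bit $+1$. This proves Eq. (2), and hence (c). ∎

## V. Narrow and wide hidden layers

### A. Below the threshold

We prove (a), using the notation of Section I with $j=1$. A single pattern is always storable. Let $Z$ count the $x\in\{\pm1\}^n$ with $|u_i\cdot x|>|g_i|$ for all $i$. Any such $x$ satisfies

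$$\sigma(1,x)=\sigma(-1,x)=-\sigma(1,-x).$$

Thus $Z>0$ implies $p_*=1$, and it gives Eq. (2) with $p=2$.

Condition on the $g_i$. With high probability they satisfy

$$\max_i|g_i|\le C\sqrt{\ln n},\qquad\sum_i|g_i|=(1+o(1))\sqrt{2/\pi}\,N_h,\qquad\sum_i(g_i^2+g_i^4)\le CN_h.$$

Let $\alpha_i=\mathrm P(|u\cdot x|\le|g_i|)$. Let $\alpha_i(R)$ be the probability that this inequality holds for both $x$ and $y$, where $R=x\cdot y/n$. For independent uniform $x,y$,

$$\frac{\mathrm EZ^2}{(\mathrm EZ)^2}=\mathrm E_R\prod_i\Big(1+\frac{\alpha_i(R)-\alpha_i^2}{(1-\alpha_i)^2}\Big). \tag{S10}$$

Since $\alpha_i\le|g_i|\sqrt{2/(\pi n)}$, the hypothesis on $\Lambda$ gives $\sum_i\alpha_i\le(1-\eta+o(1))\,n\ln2$. Because $\alpha_i(R)\le\alpha_i$, the product in Eq. (S10) is always at most $\prod_i(1-\alpha_i)^{-1}\le2^{(1-\eta/2)n}$.

For small $\varepsilon=\varepsilon(\eta)$, we have $\mathrm P(|R|>1-\varepsilon)\le2^{-(1-\eta/4)n}$. These overlaps therefore contribute $o(1)$.

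For $|R|\le1-\varepsilon$, bounds on the Gaussian densities give

$$\alpha_i(R)\le\frac{2g_i^2}{\pi n\sqrt{1-R^2}},\qquad\alpha_i^2\ge\frac{2g_i^2}{\pi n}\Big(1-\frac{g_i^2}{n}\Big).$$

The product is then at most $\exp\big(C_\varepsilon\Lambda(R^2+1/n)\big)$. Now $\Lambda=o(n)$, and $\mathrm Ee^{tnR^2}\le(1-2t)^{-1/2}$ for $0\le t<1/2$. So the ratio in Eq. (S10) tends to one, and $Z>0$ with high probability. ∎

### B. Fixed sets and the whole hypercube

Take the symmetric decoder $w_{ji}=v_{ij}$, and fix $\xi$ and $j$. The variables $Y_i=\xi_jv_{ij}\sigma_i(\xi)$ are independent, and $|Y_i|=|v_{ij}|$. By symmetry among the inputs, their mean is

$$m=\frac1N\,\mathrm E|v_i\cdot\xi|=\sqrt{\frac{2}{\pi N}}.$$

Hence $\mathrm Ee^{-mY_i}=1-m^2/2+O(m^3)$, and

$$\mathrm P\Big(\sum_iY_i\le0\Big)\le e^{-(1-o(1))\Lambda/\pi}.$$

For $\Lambda\ge\sqrt N$, a union bound over patterns and outputs shows that any set of at most $e^{\Lambda/4}$ patterns chosen independently of $V$ is storable with high probability. For $\Lambda\ge3N$, the union bound covers all $N2^N$ constraints, because $3/\pi>\ln2$. This proves (d). ∎

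## References

[1] A. Alemi and A. Abbara, Exponential capacity in an autoencoder neural network with a hidden layer, arXiv:1705.07441 (2017).

[2] T. M. Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, IEEE Trans. Electron. Comput. EC-14, 326 (1965).

[3] E. Gardner, The space of interactions in neural network models, J. Phys. A 21, 257 (1988).

[4] A. A. Melkman, S. Guo, W.-K. Ching, P. Liu and T. Akutsu, On the compressive power of Boolean threshold autoencoders, arXiv:2004.09735 (2020).

[5] V. M. Osaulenko, Binary autoencoder with random binary weights, arXiv:2004.14717 (2020).

[6] L. Becchetti, M. Russo and R. Skorupinski, Dimension-free rank lifting from random hyperplane arrangements, arXiv:2609.39855 (2026).

[7] Slicing Boolean edges by random hyperplanes and random degree-two hypersurfaces, arXiv:2612.37914 (2026).

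[8] B. Aubin, W. Perkins and L. Zdeborová, Storage capacity in symmetric binary perceptrons, arXiv:1901.00314 (2019).

[9] C. C. Elgot, Truth functions realizable by single threshold organs, in *Switching Circuit Theory and Logical Design* (AIEE, 1961).

[10] M. Talagrand, Intersecting random half cubes, Random Structures Algorithms 15, 436 (1999).

[11] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[12] J. Kahn, J. Komlós and E. Szemerédi, On the probability that a random ±1-matrix is singular, J. Amer. Math. Soc. 8, 223 (1995).
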